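# Sketching All Opinion Correlations and Meeting Times of an Undirected Network in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polls can be made more accurate by grouping people whose opinions are correlated. In voter-type models, these correlations are governed by the meeting of two random walkers, and the usual way to obtain them is to solve a linear system with one unknown per pair of people. We show that on undirected networks this system can be bypassed. Consider the voter model with innate opinions on an undirected network with $n$ nodes and $m$ edges, with edge weights, update rates and inward probabilities in $[1/W,W]$. We give a randomized algorithm that runs in time $m\varepsilon^{-2}\,\mathrm{polylog}(nW/\varepsilon)$ and assigns each node a vector of dimension $O(\varepsilon^{-2}\log n)$. With high probability, for every pair of nodes, the squared distance between their vectors is within a factor $1\pm\varepsilon$ of one minus their correlation. The same guarantee holds for all expected meeting times of an irreducible reversible continuous-time Markov chain with parameters in this range. The fastest general method previously known to us takes time of order $nm$. The main step is a stability theorem, which shows that logarithmically many families of linear tests determine the noise level of every node to small relative error.

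**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Markov processes; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** voter model, meeting times, Laplacian solvers, sampling, social networks

## 1. INTRODUCTION

A pollster who knows which people tend to agree can reach the same accuracy with fewer interviews. Huang, Li and Chen [7] made this precise through *partitioned sampling*. They introduced the *Voter model with Innate Opinions (VIO)* and studied polls that draw one person from each group of a partition. The expected variance of such a poll is proportional to the sum of $1-\mathrm{Cor}(f_u,f_v)$ over pairs in the same group. Their method computes all pairwise correlations first, and they close by asking how to avoid this step on very large networks.

The same bottleneck appears elsewhere. Meeting times of two walkers determine when a network favors cooperation [1]. They also describe genetic differences between populations, where effective resistance is often used as a cheaper but imperfect substitute [11, 13]. All effective resistances can be sketched in nearly-linear time [16]. We know of no such algorithm for meeting times, even for a single pair.

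In this paper we give one for undirected networks. In time $m\varepsilon^{-2}\,\mathrm{polylog}(nW/\varepsilon)$, where $W$ bounds the parameters and their reciprocals, it computes a short vector for each node. With high probability, these vectors encode all values $1-\mathrm{Cor}(f_u,f_v)$, or all expected meeting times, to *relative* error $\varepsilon$. Relative error matters because good groups consist of people whose correlations are close to one. The logarithmic dependence on $W$ matters because inward probabilities can be tiny: the experiments of [7] use values as small as $10^{-10}$.

We first formulate a sketching problem that covers both applications (Section 2). Its solution is determined by an unknown vector $w$ of $n$ noise levels. The natural equation for $w$ is dense and badly conditioned, and we can only afford to evaluate it approximately. We replace it by a family of equations, one for each time scale, and prove that the family has polylogarithmic condition number in a weighted maximum norm (Section 3). We then solve the family by multiplicative weights (Section 4) and return to polling (Section 5).

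Our contributions are: (a) two inequalities on the meeting of random walks, and the stability theorem that follows from them; (b) a nearly-linear time sketch of all VIO correlations and all meeting times on undirected networks; and (c) for such networks, a way to run partitioned sampling without an all-pairs computation. Directed networks are not covered.

**Related work.** The iterative method of [7] costs $O(n^3)$ per iteration, improved to $O(nm)$ in the conference version. McAvoy [12] computes all meeting times of an undirected graph exactly in $O(n^3\log^2 n)$ operations. Applying a Laplacian solver [3, 17] to the graph of pairs takes time $nm$ up to polylogarithmic factors. That method gives high precision and also handles directed graphs. For fixed $\varepsilon$ on undirected graphs, we save a factor of nearly $n$ over it. Direct simulation has a cost that grows with the meeting or absorption time.

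The reduction of the pair equations to a Lyapunov equation with an unknown diagonal term is known. It is used in [12] and, in discrete time, for SimRank [9]. We borrow three algorithmic ideas: random projection combined with Laplacian solvers from Spielman and Srivastava [16], the low-rank ADI factorization of Lyapunov equations [10, 14], and Sherman's strategy of preconditioning in a non-Euclidean norm and repeatedly correcting the residual [15]. What is new is the family of equations and the proof that it is well conditioned.

## 2. OPINION EVOLUTION MODEL AND SKETCHING PROBLEM

Let $A$ be the symmetric weighted adjacency matrix of a network without isolated nodes, and let $\deg_i=\sum_jA_{ij}$. In the VIO model, nodes hold i.i.d. binary innate opinions with mean $\mu\in(0,1)$. Node $i$ updates at rate $\lambda_i$. At an update it returns to its innate opinion with *inward probability* $p_i\in(0,1]$. Otherwise it copies neighbor $j$ with probability $A_{ij}/\deg_i$. We write $f_i$ for its expressed opinion in steady state.

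Tracing an opinion backward gives a walker that jumps from $i$ to $j$ at rate $\lambda_i(1-p_i)A_{ij}/\deg_i$, and from $i$ to an absorbing copy $i'$ at rate $\lambda_ip_i$. By [7, Theorem 1], $\mathrm{Cor}(f_u,f_v)$ is the probability that independent walkers from $u$ and $v$ ever meet, possibly at an absorbing copy.

We work in the following setting. A *reversible chain* on $\{1,\dots,n\}$ is given by masses $\pi_i>0$ and conductances $c_{ij}=c_{ji}\ge0$ for $i\ne j$, with no isolated state. It has $m$ edges and jumps from $i$ to $j$ at rate $q_{ij}=c_{ij}/\pi_i$. Put $q_i=\sum_jq_{ij}$ and $q^*=\max_iq_i$. For independent copies $X,Y$ started at $u,v$, let $\tau=\inf\{t:X_t=Y_t\}$. For a *discount rate* $s>0$, define

$$d_s(u,v)=1-\mathbb E_{u,v}\,e^{-s\tau}.$$

**Definition 1.** *(Sketching problem) An $\varepsilon$-sketch of a function $d$ on pairs is a list of vectors $z_u$ of dimension $O(\varepsilon^{-2}\log n)$ such that*

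$$(1-\varepsilon)\,d(u,v)\le\|z_u-z_v\|^2\le(1+\varepsilon)\,d(u,v)\quad\text{for all }u,v.$$

*Given a reversible chain, $\kappa>0$ and $\varepsilon\in(0,1)$, the sketching problem is to compute an $\varepsilon$-sketch of $d_\kappa$.*

Throughout, $W\ge\max(n,1/\varepsilon)$ is such that $\kappa$, the masses and the nonzero conductances lie in $[1/W,W]$. After replacing $W$ by a fixed power, we may assume the same for $q^*$ and for every discount rate used below. The notation $\tilde O$ hides powers of $\log W$. Running times count real arithmetic operations and Gaussian samples. Inequalities, products and quotients of vectors are entrywise.

## 3. MODEL ANALYSIS

This section shows that $d_\kappa$ is determined by one positive vector, and that this vector can be identified from inexact measurements. All proofs are in Appendix A.

### 3.1 Random-Walk Based Analysis

For $g\in\mathbb R^n$, define

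$$(Lg)(i)=\sum_jq_{ij}\big(g(i)-g(j)\big),\qquad \Gamma(g)(i)=\sum_jq_{ij}\big(g(i)-g(j)\big)^2 .$$

The transition matrix at time $t$ is $H_t=e^{-tL}$. The Lyapunov equation $sC+LC+CL^{\mathsf T}=Z$ has the unique solution

$$C=\mathcal G_s(Z)=\int_0^\infty e^{-st}H_tZH_t^{\mathsf T}\,dt.$$

We also use two entrywise nonnegative matrices:

$$K_s(i,k)=\int_0^\infty e^{-st}H_t(i,k)^2\,dt,\qquad T_s(i,k)=\int_0^\infty e^{-st}\,\Gamma\big(H_t(\cdot,k)\big)(i)\,dt .$$

**Lemma 1.** *(a) $K_s$ is invertible, and every entry of $K_s^{-1}$ is nondecreasing in $s$. The vector $w_s=K_s^{-1}\mathbf 1$ satisfies*

$$w_s(i)=s+2\sum_jq_{ij}\,d_s(i,j),\tag{1}$$

*and $w_\kappa\le w_s\le(s/\kappa)w_\kappa$ for $s\ge\kappa$.*

*(b) The $(u,v)$ entry of $\mathcal G_s(\mathrm{diag}\,w_s)$ is $1-d_s(u,v)$. Consequently,*

$$d_s(u,v)=\frac12\sum_kw_s(k)\int_0^\infty e^{-st}\big(H_t(u,k)-H_t(v,k)\big)^2dt.\tag{2}$$

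*(c) $(s+L)K_s=I-T_s$ and $(I-T_s)w_s=s\mathbf 1$. The matrix $(I-T_s)^{-1}$ exists and is entrywise nonnegative.*

Write $w=w_\kappa$ and $d=d_\kappa$. One can think of $w(k)$ as the rate at which node $k$ injects noise into the opinions. All terms in (2) are nonnegative, so knowing $w$ to small relative error determines every distance to the same relative error.

The part of the variance at $u$ that was injected during the last $t$ time units is

$$F(u,t)=\int_0^te^{-\kappa a}\sum_kH_a(u,k)^2\,w(k)\,da .$$

It increases from $0$ to $1$. Our first inequality says that two nodes whose walkers are slow to meet cannot share all of this recent noise.

**Lemma 2.** *For all $u,v$ and $t>0$, we have $\mathbb P_{u,v}(\tau>t)\,F(u,t)\le2\,d(u,v)$.*

The second says that recent noise grows at most linearly, up to a polylogarithmic factor.

**Lemma 3.** *There is $\beta=O(\log^4W)$ such that $F(u,t)\le\beta\,(1+t/h)\,F(u,h)$ for all $u$ and all $t,h>0$.*

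### 3.2 A Well-Conditioned System

Lemma 1 gives two equations for $w$, namely $K_\kappa w=\mathbf 1$ and $w-T_\kappa w=\kappa\mathbf 1$. Neither is enough when matrix-vector products are known only roughly. On a long cycle with small $\kappa$, the first barely detects an oscillating error in $w$, and the second barely detects a constant one. We therefore interpolate between them.

Let $\mathcal S=\{\kappa,2\kappa,\dots,2^J\kappa\}$, where $J\ge0$ is the least integer with $2^J\kappa\ge q^*$. For $s\in\mathcal S$, put

$$B_s=(s+L)^{-1}(T_\kappa-T_s),\qquad N_s=K_sw .$$

The matrix $B_s$ is entrywise nonnegative. Lemma 1(c) gives

$$K_s-B_s=(s+L)^{-1}(I-T_\kappa),\qquad (K_s-B_s)\,w=(\kappa/s)\mathbf 1,\tag{3}$$

$$(s+L)N_s=\kappa\mathbf 1+(T_\kappa-T_s)w\ \ge\ 0 .\tag{4}$$

In particular, $B_sw\le N_s$ and $N_s\ge(\kappa/s)\mathbf 1$. So for a candidate $x$ comparable to $w$, estimates of $K_sx$ and $B_sx$ with relative error $\eta$ test equation (3) to within $O(\eta)N_s$. Lemmas 2 and 3 control the effect of an error of this size at a single scale.

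**Lemma 4.** *There is $\Lambda_1=O(\log^6W)$ such that $(I-T_s)^{-1}(sN_s)\le\Lambda_1w$ for all $s\in\mathcal S$.*

Combining the scales gives our main analytical result.

**Theorem 1.** *There is $\Lambda=O(\log^{14}W)$, with an absolute implied constant, such that the following holds for every reversible chain, every $e\in\mathbb R^n$ and every $\eta\ge0$:*

$$\big|(K_s-B_s)e\big|\le\eta N_s\ \text{ for all }s\in\mathcal S\quad\Longrightarrow\quad|e|\le\Lambda\eta\,w .$$

## 4. SOLVING THE SKETCHING PROBLEM

The matrices $K_s$ and $B_s$ are dense. However, they are built from entrywise squares of matrices that can be applied quickly, so random projections estimate their action on nonnegative vectors.

**Lemma 5.** *Fix any constant $c$. Let $s\in\mathcal S$, $x\ge0$ and $\eta\in(0,1)$. Each of the following tasks can be done with failure probability at most $W^{-c}$.*

*(a) In time $\tilde O(m/\eta^2)$, estimate every entry of $K_sx$, $K_s^{\mathsf T}x$, $B_sx$ and $B_s^{\mathsf T}x$ with relative error $\eta$ plus additive error $W^{-c}\|x\|_\infty$.*

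*(b) In time $\tilde O(m)$, draw a centered Gaussian vector with covariance $\mathcal G_\kappa(\mathrm{diag}\,x)$, up to additive error $W^{-c}\|x\|_\infty^{1/2}$ in each entry.*

Theorem 1 turns the improvement of an approximation $x$ into a regression problem in the maximum norm. Algorithm 4.1 solves this problem by multiplicative weights. No matrix is formed explicitly: each estimate is obtained from Lemma 5(a) with fresh randomness.

---

**Algorithm 4.1** Refine$(\kappa,x,\theta)$

**Require:** $\theta\le3/4$ and $x>0$ with $|w_\kappa-x|\le\theta x$.

1. Set $\gamma=1/(140\Lambda)$. For each $s\in\mathcal S$, let $\nu_s$ estimate $K_sx$ with relative error $1/4$.
2. Let $M$ be the matrix obtained by stacking the blocks $\pm\,\mathrm{diag}(\nu_s)^{-1}(K_s-B_s)\,\mathrm{diag}(x)$, over both signs and all $s\in\mathcal S$. Let $b$ stack the corresponding vectors $\pm\big((\kappa/s)\mathbf 1-(K_s-B_s)x\big)/(\theta\nu_s)$. Let $n'$ be the number of rows.
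3. Compute $\hat b$ with $\|\hat b-b\|_\infty\le\gamma$.
4. Set $R=\lceil10^4\gamma^{-2}\ln n'\rceil$ and $\alpha=\frac1{50}\sqrt{\ln n'/R}$.
5. **for** $k=1$ **to** $R$ **do**
   - Let $y_k$ be the probability vector proportional to $\exp(\alpha\sum_{l<k}g_l)$.
   - Compute $a_k$ with $\|a_k-M^{\mathsf T}y_k\|_1\le\gamma$, and set $\chi_k=-\mathrm{sign}(a_k)$.
   - Compute $g_k$ with $\|g_k-(M\chi_k-\hat b)\|_\infty\le\gamma$.
6. **Output:** $x'=x\,(\mathbf 1+\theta\bar\chi)$, where $\bar\chi=\frac1R\sum_k\chi_k$.

---

**Lemma 6.** *Let $\varepsilon/4\le\theta\le3/4$ and fix any constant $c$. With probability at least $1-W^{-c}$, Algorithm 4.1 runs in time $\tilde O(m/\theta^2)$ and returns $x'$ with $|w_\kappa-x'|\le(\theta/3)\,x'$.*

For a large discount rate $s$, equation (1) shows that $w_s$ is close to $s\mathbf 1$. Halving the rate changes $w_s$ by a factor of at most two. We can therefore follow the solution down to $\kappa$.

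---

**Algorithm 4.2** Sketch$(\kappa,\varepsilon)$

1. Let $s$ be the least of $\kappa,2\kappa,4\kappa,\dots$ that is at least $8q^*$. Set $x=s\mathbf 1$.
2. **while** $s>\kappa$ **do** $s\leftarrow s/2$, then $x\leftarrow$ Refine$(s,x,3/4)$.
3. Set $\theta=1/4$. **while** $\theta>\varepsilon/4$ **do** $x\leftarrow$ Refine$(\kappa,x,\theta)$, then $\theta\leftarrow\theta/3$.
4. Draw $k=O(\varepsilon^{-2}\log n)$ independent Gaussian vectors $Z_1,\dots,Z_k$ with covariance $\mathcal G_\kappa(\mathrm{diag}\,x)$.
5. **Output:** $z_u=(Z_1(u),\dots,Z_k(u))/\sqrt{2k}$ for every $u$.

---

**Theorem 2.** *For every reversible chain, with $W$ as in Section 2, Algorithm 4.2 computes an $\varepsilon$-sketch of $d_\kappa$ in time $\tilde O(m/\varepsilon^2)$ with probability at least $1-1/n$.*

Both applications follow by choosing a small discount rate, which costs only logarithmic factors.

**Theorem 3.** *Let $W\ge\max(n,1/\varepsilon)$. In time $m\varepsilon^{-2}\log^{O(1)}W$, with probability at least $1-1/n$, one can compute an $\varepsilon$-sketch of:*

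*(a) $1-\mathrm{Cor}(f_u,f_v)$, for the VIO model on any undirected network whose edge weights, update rates and inward probabilities lie in $[1/W,W]$;*

*(b) $\mathbb E_{u,v}\tau$, for any irreducible reversible chain whose masses and nonzero conductances lie in $[1/W,W]$.*

Each pair can then be queried in time $O(\varepsilon^{-2}\log n)$. In particular, the full table can be written in time $\tilde O(n^2/\varepsilon^2)$, even for dense graphs.

## 5. APPLICATION TO PARTITIONED SAMPLING

Consider a *complete* partition $\mathcal P=\{V_1,\dots,V_r\}$, meaning that one person is sampled from each group. By [7, Theorem 3], the expected sample variance is $\mu(1-\mu)g(\mathcal P)/n^2$, where

$$g(\mathcal P)=\sum_k\sum_{u,v\in V_k}\big(1-\mathrm{Cor}(f_u,f_v)\big).$$

Let $\tilde g$ be the same sum with $\|z_u-z_v\|^2$ in place of each term.

**Corollary 1.** *Under the assumptions of Theorem 3(a), suppose the sketch has been computed successfully.*

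*(a) For all partitions simultaneously, $(1-\varepsilon)g\le\tilde g\le(1+\varepsilon)g$. Each value of $\tilde g$ can be evaluated in time $O(n\varepsilon^{-2}\log n)$.*

*(b) One round of the greedy partitioning algorithm of [7], run on $\tilde g$, takes time $O(nr\varepsilon^{-2}\log n)$.*

*(c) For fixed $r$ and $\varepsilon\le1/2$, a complete partition within a factor $1+O(\varepsilon)$ of the best complete partition can be found in time $n^{1+o(1)}$, with probability at least $0.9$.*

## 6. DISCUSSION

**The role of symmetry.** Lemmas 1 and 2 hold for directed chains as well. Reversibility is used twice: in Lemma 3, to bound $H_t$ at complex times, and in Lemma 5, to factor the Lyapunov operator with few real shifts. Follower networks, such as the Weibo graph studied in [7], are therefore outside our theorems.

**Discrete-time walks.** In [1, 12], one of the two walkers is chosen uniformly at each step and moves to a neighbor. This corresponds to $\pi_i=\deg_i$ and $c_{ij}=A_{ij}$, with steps occurring at total rate two. The expected number of steps is $2\,\mathbb E\tau$, so Theorem 3(b) covers these meeting times.

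**Practical cost.** Our result is asymptotic. The powers of $\log W$ are large and have not been optimized, and we report no experiments. For very small $\varepsilon$, solving the system on pairs remains faster.

## 7. CONCLUSION AND FUTURE WORK

On undirected networks with polynomially bounded parameters, voter-model correlations and meeting times can be sketched as quickly as effective resistances, up to polylogarithmic factors. For these networks, this removes the all-pairs computation from partitioned sampling.

Three questions remain. Can directed networks be handled in time polynomially smaller than $nm$? What is the true order of $\Lambda$ in Theorem 1? Can $w$ be computed in nearly-linear time with only logarithmic dependence on $1/\varepsilon$?

## APPENDIX

## A. MATHEMATICAL PROOFS

### Proof of Lemma 1

For $\varphi\in\mathbb R^n$, let $C(u,v)=\mathbb E_{u,v}[e^{-s\tau}\varphi(X_\tau)]$, where the integrand is zero if $\tau=\infty$. By first-step analysis, $sC+LC+CL^{\mathsf T}$ vanishes off the diagonal. Its diagonal entries are

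$$y(i)=(s+2q_i)\varphi(i)-2\sum_jq_{ij}\,\mathbb E_{i,j}\big[e^{-s\tau}\varphi(X_\tau)\big].\tag{5}$$

Hence $C=\mathcal G_s(\mathrm{diag}\,y)$, and comparing diagonals gives $K_sy=\varphi$. So (5) is a formula for $K_s^{-1}$, and its entries are nondecreasing in $s$.

Taking $\varphi=\mathbf 1$ gives (1) and the first claim of (b). Equation (2) follows from $d_s(u,v)=\frac12(C(u,u)+C(v,v))-C(u,v)$. The comparison of $w_s$ with $w_\kappa$ holds because $1-e^{-s\tau}$ is nondecreasing in $s$, while $(1-e^{-s\tau})/s$ is nonincreasing.

For (c), note that $L(g^2)=2g\,Lg-\Gamma(g)$. With $g_t=H_t(\cdot,k)$, this gives

$$(\partial_t+L)\,g_t^2=-\Gamma(g_t).\tag{6}$$

Multiplying by $e^{-st}$ and integrating yields $(s+L)K_s=I-T_s$. Applying this to $w_s$ gives $T_sw_s=w_s-s\mathbf 1<w_s$. Since $T_s\ge0$ and $w_s>0$, the series $\sum_jT_s^j$ converges, and it is the nonnegative inverse of $I-T_s$. □

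### Proof of Lemma 2

By (6) and Lemma 1(c),

$$(\partial_t+\kappa+L)F(\cdot,t)=w-\sum_kw(k)\int_0^te^{-\kappa a}\,\Gamma\big(H_a(\cdot,k)\big)\,da\ \ge\ w-T_\kappa w\ \ge\ 0 .$$

Thus $e^{-\kappa a}F(X_a,t-a)$, for $0\le a\le t$, is a nonnegative supermartingale. The same holds for $Y$. The two are independent, so their product is also a supermartingale.

Put $S=e^{-\kappa\tau}F(X_\tau,t-\tau)$ if $\tau\le t$, and $S=0$ otherwise. Stopping the product at $\tau\wedge t$ gives $\mathbb ES^2\le F(u,t)F(v,t)$. Write $p=\mathbb P_{u,v}(\tau>t)$. By the strong Markov property and the Cauchy–Schwarz inequality,

$$\int_0^te^{-\kappa a}\sum_kH_a(u,k)H_a(v,k)\,w(k)\,da=\mathbb ES\le\sqrt{(1-p)F(u,t)F(v,t)} .$$

Restricting the integral in (2) to $[0,t]$, we obtain

$$2d(u,v)\ge F(u,t)+F(v,t)-2\sqrt{(1-p)F(u,t)F(v,t)} .$$

The right side equals $pF(u,t)+\big(\sqrt{F(v,t)}-\sqrt{(1-p)F(u,t)}\big)^2$. □

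### Proof of Lemma 3

Fix $u$ and write $F(t)=F(u,t)$. Define the vector-valued function

$$\Phi(t)=e^{-\kappa t/2}\big(H_t(u,k)\sqrt{w(k)}\big)_k ,$$

so that $F(t)=\int_0^t\|\Phi\|^2$ and $F(\infty)=1$.

*Step 1: subadditivity.* Consider the stationary noisy voter model [5] with spins $\sigma_i\in\{\pm1\}$. Site $i$ copies $j$ at rate $q_{ij}$ and draws a fresh fair sign at rate $\kappa/2$. The moments $\mathbb E\sigma_i\sigma_j$ satisfy the same first-step equations and boundary values as $1-d(i,j)$, so the two are equal. Also $\mathbb E[\sigma(t)\mid\sigma(0)]=e^{-\kappa t/2}H_t\sigma(0)$.

The function $\delta(t)=2\,\mathbb P(\sigma_u(0)\ne\sigma_u(t))$ is subadditive, by stationarity and a union bound. By Lemma 1(b),

$$1-\delta(t)=e^{-\kappa t/2}\sum_vH_t(u,v)\big(1-d(v,u)\big)=\int_0^\infty\langle\Phi(a+t),\Phi(a)\rangle\,da .$$

The first equality gives $\delta(\ell)\ge1-e^{-\kappa\ell/2}\ge\kappa\ell/4$ for $\ell\le1/\kappa$. The second gives

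$$2\delta(\ell)=F(\ell)+\int_0^\infty\|\Phi(a+\ell)-\Phi(a)\|^2da .\tag{7}$$

In particular $F\le2\delta$. Since $F$ is nondecreasing and $\delta$ is subadditive,

$$F(t)\le2\lceil t/\ell\rceil\,\delta(\ell)\quad\text{for all }t,\ell>0 .\tag{8}$$

*Step 2: smoothness in time.* The operator $L$ is self-adjoint and positive semidefinite in $\ell^2(\pi)$. Hence $|H_z(u,k)|\le\sqrt{\pi_k/\pi_u}$ whenever $\mathrm{Re}\,z\ge0$. The entire function $\Phi$ therefore has norm at most some $Q=W^{O(1)}$ on that half-plane.

Let $\Psi$ be the Taylor polynomial of $\Phi$ of degree $k$ at the point $3t/2$. Cauchy's estimates on the disc of radius $3t/2$ show that, on $[t,2t]$,

$$\|\Phi-\Psi\|+t\,\|\Phi'-\Psi'\|=O(Q2^{-k}).$$

The $L^2$ Markov inequality [6] states that a polynomial $\psi$ of degree $k$ on an interval of length $t$ satisfies $\|\psi'\|_{L^2}=O(k^2/t)\,\|\psi\|_{L^2}$. Apply it to each coordinate of $\Psi$, with $k=O(\log W)$ chosen so that $Q^24^{-k}\le\kappa$. This gives

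$$\int_t^{2t}\|\Phi'\|^2=O(\log^4W)\,\frac{F(2t)+\kappa t}{t^2}.\tag{9}$$

*Step 3: absorption.* Let $\ell\le1/\kappa$ and $t\ge\ell$. Step 1 gives $F(2t)+\kappa t\le10(t/\ell)\delta(\ell)$. So (9) is at most $\beta_0\,\delta(\ell)/(t\ell)$ for some $\beta_0$ with $1\le\beta_0=O(\log^4W)$.

Put $t_0=2\beta_0\ell$ and sum over $t=t_0,2t_0,4t_0,\dots$. By the Cauchy–Schwarz inequality,

$$\int_{t_0}^\infty\|\Phi(a+\ell)-\Phi(a)\|^2da\le\ell^2\int_{t_0}^\infty\|\Phi'\|^2\le\delta(\ell).$$

The same integral over $[0,t_0]$ is at most $4F(2t_0)$. Thus (7) gives $2\delta(\ell)\le5F(2t_0)+\delta(\ell)$, that is,

$$\delta(\ell)\le5F(4\beta_0\ell).$$

If $h\le4\beta_0/\kappa$, take $\ell=h/(4\beta_0)$ in (8) to get $F(t)\le10(1+4\beta_0t/h)F(h)$. For larger $h$, we have $F(h)\ge\delta(1/\kappa)/5\ge1/20$, while $F(t)\le1$. So $\beta=40\beta_0$ works in both cases. □

### Proof of Lemma 4

We first show that

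$$N_s\,w_s\le\Lambda_0\,w\quad\text{for some }\Lambda_0=O(\log^5W).\tag{10}$$

For $s=\kappa$ this is immediate, since $N_\kappa=\mathbf 1$. For $s\ge2\kappa$ and any $h>0$, integration by parts and Lemma 3 give

$$N_s(i)=\int_0^\infty e^{-(s-\kappa)t}\,\partial_tF(i,t)\,dt\le\int_0^\infty\tfrac s2e^{-st/2}F(i,t)\,dt\le\beta\Big(1+\frac2{sh}\Big)F(i,h).$$

As $h\to0$ we have $F(i,h)/h\to w(i)$, so $sN_s(i)\le2\beta w(i)$. For general $h$, Lemma 2 gives

$$N_s(i)\,\mathbb P_{i,j}(\tau>h)\le2\beta\Big(1+\frac2{sh}\Big)d(i,j).$$

Now use $d_s(i,j)=\int_0^\infty se^{-sh}\,\mathbb P_{i,j}(\tau>h)\,dh$. Bound the probability by one for $h<1/q^*$, and use the last display for larger $h$. This yields

$$N_s(i)\,d_s(i,j)\le sN_s(i)/q^*+O(\beta\log W)\,d(i,j).$$

By (1), $N_s(i)w_s(i)\le3sN_s(i)+O(\beta\log W)\,w(i)$, which proves (10).

Next, put $y=w\,\big(1+\ln(w_s/w)\big)$. For positive reals $a,b,\vartheta$,

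$$a\big(1+\ln(b/a)\big)\le a\ln\vartheta+b/\vartheta,$$

with equality at $\vartheta=b/a$. Fix $i$, and apply this to every coordinate of $y$ with the single value $\vartheta=w_s(i)/w(i)\ge1$. Since $T_sw\le T_\kappa w\le w$ and $T_sw_s=w_s-s\mathbf 1$,

$$(T_sy)(i)\le w(i)\ln\vartheta+\frac{w_s(i)-s}{\vartheta}=y(i)-\frac{s\,w(i)}{w_s(i)} .$$

By (10), $(I-T_s)y\ge sN_s/\Lambda_0$. Applying the nonnegative matrix $(I-T_s)^{-1}$ gives

$$(I-T_s)^{-1}(sN_s)\le\Lambda_0\,y\le\Lambda_0\big(1+\ln(s/\kappa)\big)\,w .\qquad\square$$

### Proof of Theorem 1

Write $s_j=2^j\kappa$, and abbreviate $K_j=K_{s_j}$, $N_j=N_{s_j}$ and $G_j=(I-T_{s_j})^{-1}$. The vectors $N_j$ are nonincreasing in $j$. By Lemma 1(c),

$$(s_j+L)^{-1}=K_jG_j,\qquad K_j^{-1}=G_j(s_j+L).$$

*Step 1: decomposition by scale.* Put $\rho_j=(s_j+L)^{-1}(I-T_\kappa)e$. By (3), the hypothesis says that $|\rho_j|\le\eta N_j$. Also $\rho_0=K_0e$. The resolvent identity gives $\rho_j-\rho_{j+1}=(s_j+L)^{-1}s_j\rho_{j+1}$. Therefore

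$$K_0e=\sum_{j=0}^J(s_j+L)^{-1}a_j,\qquad a_j=s_j\rho_{j+1}\ \ (j<J),\qquad a_J=(s_J+L)\rho_J .$$

We claim that $|a_j|\le4\eta s_jN_j$ for every $j$. This is clear for $j<J$. For $j=J$, inequality (4) says that $\sum_kq_{ik}N_J(k)\le(s_J+q_i)N_J(i)$. Since $s_J\ge q^*$,

$$|a_J(i)|\le2\eta\,(s_J+q_i)N_J(i)\le4\eta s_JN_J(i).$$

Put $y_j=G_ja_j$. By Lemma 4,

$$e=\sum_{j=0}^JK_0^{-1}K_j\,y_j,\qquad|y_j|\le4\eta\Lambda_1w .\tag{11}$$

*Step 2: change of scale.* By Lemma 1(a), the matrices $\Delta_l=K_{l+1}^{-1}-K_l^{-1}$ are entrywise nonnegative. They satisfy

$$K_0^{-1}K_j=I-\sum_{l<j}\Delta_lK_j .$$

By (4), $(s_l+L)N_{l+1}\ge-s_lN_{l+1}\ge-s_lN_l$. Hence, for $l<j$,

$$\Delta_lK_jw\le\Delta_lN_{l+1}=w-G_l(s_l+L)N_{l+1}\le w+G_l(s_lN_l)\le(1+\Lambda_1)\,w .$$

So $|y|\le w$ implies $|K_0^{-1}K_jy|\le\big(1+J(1+\Lambda_1)\big)w$. Together with (11) and $J=O(\log W)$, this proves the theorem with

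$$\Lambda=4\Lambda_1(J+1)\big(1+J(1+\Lambda_1)\big)=O(\log^{14}W).\qquad\square$$

### Proof of Lemma 5

Call an error *negligible* if, relative to the size of the input, it can be made at most $W^{-c'}$ for any prescribed constant $c'$. All norms used below agree up to factors $W^{O(1)}$.

*Factorization.* Put $L_s=L+s/2$. For $\sigma>0$, let $R_\sigma=(L_s+\sigma)^{-1}$ and $V_\sigma=(L_s-\sigma)R_\sigma$. The matrix $C=\mathcal G_s(Z)$ satisfies $L_sC+CL_s^{\mathsf T}=Z$, which is equivalent to

$$C=2\sigma R_\sigma ZR_\sigma^{\mathsf T}+V_\sigma CV_\sigma^{\mathsf T}.$$

Iterating with shifts $\sigma_1,\dots,\sigma_k$ gives

$$\mathcal G_s(Z)=\sum_{j=1}^kU_jZU_j^{\mathsf T}+V\mathcal G_s(Z)V^{\mathsf T},\tag{12}$$

where $U_j=\sqrt{2\sigma_j}\,V_{\sigma_1}\cdots V_{\sigma_{j-1}}R_{\sigma_j}$ and $V=V_{\sigma_1}\cdots V_{\sigma_k}$.

In $\ell^2(\pi)$, the operator $L_s$ is self-adjoint with spectrum in $[s/2,\,s/2+2q^*]$, so every $V_\sigma$ is a contraction. Let the shifts run through $s/2,s,2s,\dots$ until they pass this interval. Each eigenvalue is within a factor two of some shift, so the product over one pass has norm at most $1/3$. After $O(\log W)$ passes, the remainder in (12) is negligible, and $k=O(\log^2W)$.

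Let $\Pi=\mathrm{diag}(\pi)$. For $a>0$, the matrix $\Pi(L+a)$ is symmetric and diagonally dominant. Such a system can be solved with negligible error and failure probability in time $\tilde O(m)$ [17]. Errors only add along a product of contractions. So each $U_j$, and each $U_j^{\mathsf T}=\Pi U_j\Pi^{-1}$, can be applied in time $\tilde O(m)$ with negligible error.

Part (b) follows by returning $\sum_jU_j(\sqrt x\,\xi_j)$ for $s=\kappa$, where the $\xi_j$ are independent standard Gaussian vectors.

*Entrywise squares.* Write $U^{\circ2}$ for the entrywise square of $U$. Applying (12) to diagonal matrices $Z$ gives $K_s=\sum_jU_j^{\circ2}$ up to negligible error.

The resolvent identity gives $\mathcal G_\kappa-\mathcal G_s=(s-\kappa)\,\mathcal G_\kappa\circ\mathcal G_s$. Up to negligible error, this operator therefore also has the form $Z\mapsto\sum_UUZU^{\mathsf T}$, with $O(\log^4W)$ quickly applicable matrices $U$. Let $\nabla$ map $g$ to the vector $\big(\sqrt{q_{ij}}\,(g(i)-g(j))\big)_{(i,j)}$, indexed by oriented edges. Let $E$ sum such a vector over $j$ for each $i$. Then, up to negligible error,

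$$B_s=(s+L)^{-1}E\sum_U(\nabla U)^{\circ2}.$$

For any matrix $U$ and any $x\ge0$, the $i$-th entry of $U(\sqrt x\,\xi)$ is a centered Gaussian with variance $(U^{\circ2}x)(i)$. By the chi-square tail bound, averaging $O(\eta^{-2}\log W)$ independent squares estimates all entries of $U^{\circ2}x$ with relative error $\eta$. Transposes are handled in the same way, because $(U^{\circ2})^{\mathsf T}=(U^{\mathsf T})^{\circ2}$.

The remaining factors $E$ and $(s+L)^{-1}$ are nonnegative and can be applied directly, so they preserve relative errors. Any negative entries caused by solver error are replaced by zero. □

### Proof of Lemma 6

The input satisfies $w/2\le x\le4w$, so $N_s/3\le\nu_s\le5N_s$. Since $K_sw=N_s$ and $B_sw\le N_s$, the matrix $M$ is a difference of two nonnegative matrices, each with row sums at most $12$.

Relative accuracy $\gamma\theta/50$ in Lemma 5 therefore suffices for step 3. Relative accuracy $\gamma/50$ suffices for step 5, after splitting $\chi_k$ into positive and negative parts. The additive errors are absorbed, because the entries of $x$ and $\nu_s$ and the numbers $\gamma,\theta$ all lie between $W^{-O(1)}$ and $W^{O(1)}$. The running time is thus $\tilde O(m/\theta^2)$, and a union bound covers all estimates.

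Write $w=x(\mathbf 1+\theta\chi^*)$ with $\|\chi^*\|_\infty\le1$. By (3), $M\chi^*=b$. The vector $\chi_k$ minimizes $a_k^{\mathsf T}\chi$ over the cube $[-1,1]^n$, so

$$y_k^{\mathsf T}(M\chi_k-b)\le a_k^{\mathsf T}(\chi_k-\chi^*)+2\gamma\le2\gamma .$$

Moreover $\|g_k-(M\chi_k-b)\|_\infty\le2\gamma$. Hence $y_k^{\mathsf T}g_k\le4\gamma$ and $\|g_k\|_\infty\le50$.

For any sequence of vectors with entries in $[-50,50]$, the regret bound for exponential weights [2, 4] gives

$$\max_i\frac1R\sum_kg_k(i)\le\frac1R\sum_ky_k^{\mathsf T}g_k+100\sqrt{\ln n'/R}.$$

Here the right side is at most $5\gamma$. Both signs of each row occur in $M$, so $\|M\bar\chi-b\|_\infty\le7\gamma$.

For $e=x'-w=\theta x(\bar\chi-\chi^*)$, this means that

$$|(K_s-B_s)e|\le7\gamma\theta\,\nu_s\le35\gamma\theta N_s\quad\text{for all }s\in\mathcal S .$$

Theorem 1 gives $|e|\le\theta w/4$. Then $x'\ge13w/16$, and so $|e|\le\theta x'/3$. □

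### Proof of Theorem 2

After step 1, equation (1) gives $|w_s-x|\le x/4$. Suppose this holds at some rate $s$. By Lemma 1(a), $3x/8\le w_{s/2}\le5x/4$. So Refine$(s/2,x,3/4)$ is applicable, and by Lemma 6 it restores the bound at rate $s/2$.

After step 3 we have $|w-x|\le\varepsilon x/4$, so $x$ is within a factor $1\pm\varepsilon/3$ of $w$. There are $O(\log W)$ calls to Refine, each costing $\tilde O(m/\varepsilon^2)$.

For a Gaussian vector $Z$ in step 4, the quantity $\frac12\mathbb E(Z(u)-Z(v))^2$ is the right side of (2) with $x$ in place of $w$. It is therefore within a factor $1\pm\varepsilon/3$ of $d(u,v)$. By the chi-square tail bound and a union bound over pairs, every $\|z_u-z_v\|^2$ is within a further factor $1\pm\varepsilon/3$ of it, except with probability $1/(2n)$. Finally, $d(u,v)\ge\kappa/(\kappa+2q^*)$ for $u\ne v$, so the additive errors of Lemma 5 are absorbed. □

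### Proof of Theorem 3

(a) Consider the absorbing walk of Section 2 on the $2n$ states $i,i'$. For $u\ne v$, both walkers go inward at their first update with probability $p_up_v$, and then they never meet. So $1-\mathrm{Cor}(f_u,f_v)\ge W^{-2}$.

Each walker is absorbed at rate at least $W^{-2}$. A finite $\tau$ is at most the sum of the two absorption times. Thus, for this walk,

$$0\le d_\kappa(u,v)-\big(1-\mathrm{Cor}(f_u,f_v)\big)\le\kappa\,\mathbb E[\tau;\tau<\infty]\le2\kappa W^2 .$$

Now perturb the walk. In the rates between neighbors, replace $1-p_i$ by $\max(1-p_i,\zeta)$, and add a jump from $i'$ to $i$ at rate $\zeta$. The new chain is reversible, with masses

$$\pi_i=\frac{\deg_i}{\lambda_i\max(1-p_i,\zeta)},\qquad\pi_{i'}=\frac{\pi_i\lambda_ip_i}{\zeta}.$$

The added jumps have total rate at most $\zeta W$ at each state. The quantity $d_\kappa$ is the probability of not meeting before an independent exponential time of rate $\kappa$. Coupling the two pairs of walks up to that time shows that $d_\kappa$ changes by at most $2\zeta W/\kappa$.

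Choose $\kappa=\varepsilon/(8W^4)$ and $\zeta=\varepsilon\kappa/(8W^3)$. The new distance is then within a factor $1\pm\varepsilon/2$ of $1-\mathrm{Cor}(f_u,f_v)$. The new chain has $O(m)$ edges, and its parameters lie between $W^{-O(1)}$ and $W^{O(1)}$. Apply Theorem 2 with accuracy $\varepsilon/3$.

(b) The pair $(X,Y)$ is a reversible chain of total mass at most $n^2W^2$. Any two of its states are joined by a path of at most $2n$ edges, each of conductance at least $W^{-2}$. Commute time equals total mass times effective resistance, so all its expected hitting times are at most $t^*=2n^3W^4$.

The Markov property gives $\mathbb E\tau^2\le2t^*\,\mathbb E\tau$. Using $a-a^2/2\le1-e^{-a}\le a$, we get

$$(1-\kappa t^*)\,\mathbb E_{u,v}\tau\le d_\kappa(u,v)/\kappa\le\mathbb E_{u,v}\tau .$$

Apply Theorem 2 with $\kappa=\varepsilon/(2t^*)$ and accuracy $\varepsilon/3$, and divide the vectors by $\sqrt\kappa$. □

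### Proof of Corollary 1

The inequalities in (a) hold term by term. For each group, store its size $n_k$, the vector $a_k=\sum_{v\in V_k}z_v$ and the number $b_k=\sum_{v\in V_k}\|z_v\|^2$. Then $\tilde g=2\sum_k(n_kb_k-\|a_k\|^2)$, which gives the evaluation time.

A greedy round removes each node $u$ in turn and inserts it where the cost increases least. Inserting $u$ into $V_k$ increases $\tilde g$ by $2(n_k\|z_u\|^2-2\langle z_u,a_k\rangle+b_k)$. This takes $O(\varepsilon^{-2}\log n)$ time per group, which proves (b).

For fixed $r$ and $\varepsilon$, the algorithm of [8, Theorem 1.4] finds a $(1+\varepsilon)$-approximate squared-Euclidean min-sum $r$-clustering of $n$ points in dimension $k$. It runs in time $n^{1+o(1)}k$ and succeeds with probability at least $0.9$. Applying it to the vectors $z_u$ and using (a) proves (c). □
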